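# The law of primal-dual solutions of gauge and perspective problems with a Gaussian matrix

Claude

*Autonomous unpublished manuscript*

**Abstract.** We describe the distribution of the primal-dual solution of a convex problem whose matrix has independent standard Gaussian entries. The objective and the misfit are arbitrary closed proper convex functions. From the solution and its degrees of freedom we form two vectors, whose proximal images are exactly the primal solution and the residual. Consider the event that the matrix has norm at most $N\ge m+n$, the primal error and the multiplier have norms between $e^{-N}$ and $e^N$, and one scalar nondegeneracy measure is at least $1/N$. On this event, after a slight randomization of four coefficients, the joint density of the two vectors is at most $CN^{20}$ times the standard Gaussian density. Conditionally on the solution, the rest of the matrix is also Gaussian up to a density of polynomially bounded $L^2$ norm. These results hold for all constrained problems, and for penalized problems at almost every penalty weight, or at every weight if the data contain Gaussian noise. For finite coercive gauges and underdetermined systems, we deduce a product formula for the degrees of freedom, and we show that primal recovery from the gauge dual is well conditioned when the degrees of freedom are at most a fixed fraction of a sufficiently large number of measurements.

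## 1. Introduction

Gauge duality, introduced by Freund [13] and developed by Friedlander, Macêdo, and Pong [14], pairs the problems

$$
\min_x\ \kappa(x)\quad\text{subject to}\quad \rho(b-Ax)\le\sigma, \tag{G$_p$}
$$

$$
\min_y\ \kappa^\circ(A^Ty)\quad\text{subject to}\quad \langle b,y\rangle-\sigma\rho^\circ(y)\ge1, \tag{G$_d$}
$$

where $A$ is an $m\times n$ matrix and $\kappa,\rho$ are closed gauges with polars $\kappa^\circ,\rho^\circ$. Aravkin, Burke, Drusvyatskiy, Friedlander, and MacPhee [3] interpret the dual variables as sensitivities and extend the pairing to nonnegative convex functions, under the name of perspective duality. They also describe a way to use it. One solves the dual, reads off the face that its solution exposes, and recovers the primal solution from a smaller problem on that face.

The value of this procedure depends on matters that duality does not settle. How large is the exposed face? Is the matrix well conditioned on it? More generally, what does a primal-dual solution look like? We study these questions for Gaussian $A$, the standard model in compressed sensing and the one used in the experiments of [3]. We work with the problem

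$$
\min_x\ f(x)+\lambda\,\ell(b-Ax),\qquad b=Ax_0+e, \tag{P}
$$

where $f$ and $\ell$ are closed proper convex functions, $\lambda>0$, and $x_0,e$ are fixed. Gauge and perspective problems correspond to an indicator function $\ell$. The choice $x_0=0$ gives a fixed right-hand side.

A large literature says that the solution of (P) resembles a proximal image of $x_0$ plus Gaussian noise. The convex Gaussian min-max theorem [16, 21, 23] compares optimal *values*. It reaches solutions through a growth condition on an auxiliary problem, and so applies directly only to properties that survive a perturbation of the solution. Quadratic growth typically locates the solution to relative accuracy $n^{-1/4}$. See Miolane and Montanari [18] and Celentano, Montanari, and Wei [10] for the Lasso. Approximate message passing gives asymptotic descriptions [5, 8], and finite-sample ones for sparse and robust regression [17]. Bellec and Zhang [7] and Bellec [6] show, under regularity assumptions, that a correction based on degrees of freedom makes individual coordinates approximately normal. For cones with rotation-invariant data, integral geometry gives exact formulas [1, 2].

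Closest in method is the work of Asgari, Montanari, and Saeed [4]. They apply the Kac–Rice formula to lifted optimality conditions of smooth separable problems, and determine empirical distributions and Hessian spectra from bounds that are accurate up to factors $e^{o(n)}$.

We bound the density of the *entire* corrected primal-dual pair by a polynomial multiple of the Gaussian density. No smoothness, separability, strong convexity, or relation between $m$ and $n$ is needed. On the event described in the abstract, every measurable property that fails for Gaussian vectors with sufficiently small polynomial probability therefore passes to this pair. This includes properties of single entries, of supports, and of spectra. We know of no earlier comparison at this level.

### 1.1. Approach

We parametrize the graphs of the two subdifferentials by proximal maps and count solutions with the area formula, which tolerates nonsmoothness. The use of lifted equations follows [4]. The use of a counting formula to condition on a solution appears in Celentano, Fan, and Mei [9].

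Three observations make the count accurate to a polynomial factor. First, the Jacobian determinant of the optimality conditions is a positive combination of squared minors of $A$. Second, the minors that matter have order close to the degrees of freedom, and their expected contribution is dominated by the Jacobian of two uncoupled proximal problems. Third, the optimality conditions force one scalar relation between the primal and dual variables, and monotonicity shows that this relation is crossed transversally whenever $\langle y,A(x-x_0)\rangle\neq0$. For the gauge pair, that inner product equals one.

Section 3 states and proves the main theorem. Section 4 derives concentration, transport, and total-variation bounds. Section 5 returns to the gauge pair.

## 2. Notation and assumptions

The matrix $A$ has independent $N(0,1)$ entries. We write $|v|$ for the Euclidean norm, $\hat v=v/|v|$, and $P_v$ for the orthogonal projector onto $v^\perp$. Projection onto a closed convex set $S$ is $\Pi_S$. The symbol $\gamma$ denotes the standard Gaussian measure, or its density, in the appropriate dimension, and $G$ denotes a standard Gaussian vector. The letter $C$ and the notation $O(\cdot)$ refer to absolute constants.

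### 2.1. Solutions and degrees of freedom

A *solution* of (P) is a pair $(x,y)$ with

$$
A^Ty\in\partial f(x),\qquad y\in\lambda\,\partial\ell(b-Ax).
$$

Solutions are the saddle points of a convex-concave function, so they form a convex set. We call a solution *regular* if it is unique and there is a linear map $(V_x,V_y)$ with the following property: for all small $\delta$, the problem with data $b+\delta$ has solutions, and they all equal $(x+V_x\delta,\ y+V_y\delta)+o(|\delta|)$. Its *degrees of freedom* are

$$
\operatorname{df}=\operatorname{tr}(AV_x),
$$

the total sensitivity of the fit $Ax$ to the data.

### 2.2. The corrected pair

Let $(x,y)$ be regular, with $z:=x-x_0\ne0$ and $y\ne0$. Put

$$
\tau=|z|,\qquad \upsilon=|y|,\qquad \chi=\langle\hat y,A\hat z\rangle ,
$$

and let $s,t$ be the positive numbers determined by

$$
s-t=\chi,\qquad st=\operatorname{df}+1. \tag{2.1}
$$

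The *corrected pair* is

$$
g=s\hat y-A\hat z\in\mathbb R^m,\qquad h=A^T\hat y+t\hat z\in\mathbb R^n. \tag{2.2}
$$

It satisfies $\langle h,\hat z\rangle=s$ and $\langle g,\hat y\rangle=t$. With $\varsigma=\tau/t$ and $\theta=\tau/(t\upsilon)$, the optimality conditions give the exact identities

$$
x=\operatorname{prox}_{\theta f}(x_0+\varsigma h),\qquad b-Ax=\operatorname{prox}_{(\tau s/\upsilon)\lambda\ell}(e+\tau g). \tag{2.3}
$$

The pair $(g,h)$ need not have a density. For example, for the minimum-norm solution of an underdetermined system $Ax=b$ with $x_0=0$, we have $\langle g,g+b/\tau\rangle=m+1$ and $|h|=|g+b/\tau|$. Eliminating $\tau$ confines $(g,h)$ to a null set.

We therefore randomize the coefficients slightly. Fix an integer $N\ge m+n$. Let $\log\xi_1,\dots,\log\xi_4$ be uniform on $[0,N^{-2}]$, independent of one another and of $A$, and put

$$
\tilde h=\xi_1A^T\hat y+\xi_2t\hat z,\qquad \tilde g=\xi_3s\hat y-\xi_4A\hat z .
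$$

The identities (2.3) remain exact for $(\tilde g,\tilde h)$ after their scalars are multiplied by factors $1+O(N^{-2})$.

### 2.3. Assumptions

We treat two settings, each with its own nondegeneracy measure $\iota$.

**(A) General data.** No further assumption is made, and $\iota:=\chi$.

**(B) Gaussian noise.** We assume $\operatorname{dom}f\subseteq\{x:x_n=0\}$ and set $\iota:=\hat z_n$. The last column of $A$ then enters the problem only as Gaussian noise in $b$, with standard deviation $|(x_0)_n|$.

Let $\mathcal G$ be the event that some solution has $z\ne0$, $y\ne0$, and $\iota\ne0$. Let $\mathcal G_N$ be the event that $\|A\|\le N$ and some solution satisfies

$$
e^{-N}\le\tau\le e^N,\qquad e^{-N}\le\upsilon\le e^N,\qquad|\iota|\ge1/N.
$$

In setting (B), the last condition says that $\tau$ is at most $N$ times the noise level. Lemma 5.1 estimates the probability of $\mathcal G_N$ for gauge problems.

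In setting (B), the coordinates $h_n$ and $\tilde h_n$ play no part in (2.3), and we omit them from all distributional statements.

## 3. The law of a primal-dual solution

The *solution data* $\Theta=(x,y,Az,A^Ty)$ determine $A-P_yAP_z$. Define the *resampled matrix*

$$
A'=A-P_yAP_z+P_yZP_z,
$$

where $Z$ is an independent standard Gaussian matrix.

**Theorem 3.1 (Gaussian comparison for solutions).** *The following statements hold in setting (A) for almost every $\lambda>0$, and for every $\lambda>0$ if $\ell$ is an indicator function. They hold in setting (B) for every $\lambda>0$.*

*(a) Almost surely on $\mathcal G$, the solution is regular and $0\le\operatorname{df}\le\min\{m,n\}$.*

*(b) For every integer $N\ge m+n$ and every Borel set $E$,*

$$
\mathbb P\big(\mathcal G_N\text{ and }(\tilde g,\tilde h)\in E\big)\le CN^{20}\,\gamma(E).
$$

*(c) Conditionally on $\mathcal G$ and $\Theta$, the law of $A$ has a density with respect to the law of $A'$, and this density has $L^2$ norm at most $3\min\{m,n\}$.*

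By (c) and the Cauchy–Schwarz inequality, an event with conditional probability $\epsilon$ for $A'$ has conditional probability at most $3\min\{m,n\}\sqrt\epsilon$ for $A$. The event may depend on the solution.

We work in setting (A) through Section 3.3. Section 3.4 gives the changes for (B).

### 3.1. Counting solutions

After rescaling $\ell$, it suffices to consider $\mu:=1/\lambda\in[\frac12,1]$. Within the proof we replace the multiplier $y$ by $\mu y$. This leaves $\hat y,\chi,g,h$ unchanged and changes $\upsilon$ by a factor of at most two.

Consider the subdifferential graphs

$$
\{(z,p):p\in\partial f(x_0+z)\},\qquad\{(y,q):y\in\partial\ell(e+q)\}.
$$

They have the Minty parameters $w=z+p$ and $u=y+q$, and $z(w)$ and $y(u)$ are proximal maps [19, Chapter 12]. Their derivatives $H=z'(w)$ and $K=y'(u)$ exist almost everywhere and are symmetric, with eigenvalues in $[0,1]$. Writing $\omega=(w,u)$, the solutions are the zeros of

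$$
F(\omega;A,\mu)=(\mu p-A^Ty,\ q+Az).
$$

This map is affine in $(A,\mu)$. We use the following form of the area formula, whose proof is in Appendix A.

**Lemma 3.2 (Counting formula).** *Let $\Omega\subseteq\mathbb R^d$ be open and $F(\omega;a)=B(\omega)a+r(\omega)$, where $B$ and $r$ are locally Lipschitz and each linear map $B(\omega)$ is onto $\mathbb R^d$. Let $\sigma_\omega$ be $\det(BB^T)^{-1/2}$ times Lebesgue measure on $\{a:F(\omega;a)=0\}$. For Borel $\varphi\ge0$,*

$$
\int\sum_{\omega\in\Omega:\,F(\omega;a)=0}\varphi(\omega,a)\,da=\int_\Omega\int\varphi(\omega,a)\,|\det\partial_\omega F|\,d\sigma_\omega(a)\,d\omega .
$$

Take $a=(A,\mu)$ and $\Omega=\{\omega:y\ne0,\ \langle p,z\rangle\ne0\}$. The linear part of $F$ is onto. Indeed, a vector $(\alpha,\beta)$ orthogonal to its range satisfies $\beta z^T=y\alpha^T$ and $\langle\alpha,p\rangle=0$. The first equation makes $\alpha$ parallel to $z$, and the second then forces $(\alpha,\beta)=0$.

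For fixed $\omega$, the equation $F=0$ determines

$$
\mu=\mu(\omega)=-\frac{\langle q,y\rangle}{\langle p,z\rangle},\qquad A^T\hat y=\frac{\mu p}{\upsilon},\qquad A\hat z=-\frac q\tau, \tag{3.1}
$$

and hence also $\chi$. The Gaussian matrix conditioned on these equations is

$$
A_\omega(Z)=\hat y\,(\mu p/\upsilon)^T-(q/\tau)\,\hat z^T-\chi\,\hat y\hat z^T+P_yZP_z. \tag{3.2}
$$

Apply Lemma 3.2 with the Gaussian weight on $A$, and put $D=|\det\partial_\omega F|$. We obtain

$$
\int\mathbb E\sum_{\omega\in\Omega:\,F=0}\varphi\ d\mu=\int_\Omega W(\omega)\,\mathbb E_Z[D\varphi]\,d\omega, \tag{3.3}
$$

where the right side is evaluated at $(A_\omega(Z),\mu(\omega))$. Here $W(\omega)$ is the density at zero of the image of $\gamma(A)\,dA\,d\mu$ under $F(\omega;\cdot)$.

To compute $W$, note that $Az$ and $P_zA^Ty$ are independent Gaussian vectors. The remaining component of $F$ depends on $\mu$ with slope $\langle p,\hat z\rangle$. Thus

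$$
W=\frac{\tau^{-m}\gamma(q/\tau)\ \upsilon^{-(n-1)}\gamma(\mu P_zp/\upsilon)}{|\langle p,\hat z\rangle|},
$$

where the second density is taken on $z^\perp$. For any $s,t$ with $s-t=\chi$, the vectors in (2.2) satisfy

$$
|g|^2+|h|^2=|A\hat z|^2+|A^T\hat y|^2-\chi^2+2st .
$$

Therefore, for $\mu(\omega)>0$,

$$
W=\sqrt{2\pi}\,\frac{\mu}{|\chi|}\ \tau^{-m}\upsilon^{-n}e^{st}\,\gamma(g,h). \tag{3.4}
$$

### 3.2. The determinant

At a point of differentiability,

$$
\partial_\omega F=\begin{bmatrix}\mu(I-H)&-A^TK\\ AH&I-K\end{bmatrix}.
$$

Use orthonormal eigenbases of $H$ and $K$, with eigenvalues $H_i$ and $K_j$. For index sets $I$ and $J$, put

$$
\pi_{IJ}=\prod_{i\in I}H_i\prod_{i\notin I}(1-H_i)\prod_{j\in J}K_j\prod_{j\notin J}(1-K_j),
$$

$$
\pi_k=\sum_{|I|=|J|=k}\pi_{IJ},\qquad D_k=\mu^{n-k}\sum_{|I|=|J|=k}\pi_{IJ}\,(\det A_{JI})^2 .
$$

**Lemma 3.3 (Determinant and degrees of freedom).** *For $\mu>0$ we have $D=\sum_kD_k$. If $F(\omega;A,\mu)=0$ and $D>0$, then the solution is regular, and the probability distribution $(D_k/D)_k$ has mean $\operatorname{df}$ and variance at most $\operatorname{df}$.*

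*Proof.* Let $M(\vartheta)$ be $\partial_\omega F$ with its lower left block multiplied by $\vartheta$. Expand the determinant by multilinearity in the columns. The principal minor of $\left[\begin{smallmatrix}0&-A^T\\ \vartheta A&0\end{smallmatrix}\right]$ indexed by $(I,J)$ equals $\vartheta^k(\det A_{JI})^2$ if $|I|=|J|=k$, and vanishes otherwise. Hence

$$
\det M(\vartheta)=\sum_k\vartheta^kD_k .
$$

Replacing $b$ by $b+\delta$ turns $F=0$ into $F=(0,\delta)$. Suppose that $M=M(1)$ is invertible. For small $\delta$, the continuous map

$$
\omega'\mapsto\omega'-M^{-1}\big(F(\omega')-(0,\delta)\big)
$$

sends the ball about $\omega$ of radius $2\|M^{-1}\||\delta|$ into itself. Brouwer's theorem gives a solution in this ball. Differentiability excludes solutions in the rest of a fixed neighborhood of $\omega$. The solution set is convex, and $\omega'$ is an affine function of the solution, so there are no solutions farther away. Every solution therefore equals $\omega+M^{-1}(0,\delta)+o(|\delta|)$. This proves regularity, and

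$$
\operatorname{df}=\operatorname{tr}\big(AH(M^{-1})_{12}\big)=\frac{d}{d\vartheta}\log\det M(\vartheta)\Big|_{\vartheta=1}=\sum_k\frac{kD_k}{D}.
$$

If the eigenvalues of $H$ and $K$ lie in $(0,1)$, a Schur complement shows that $\det M(\vartheta)$ is a positive multiple of $\det(I+\vartheta S)$ for some positive semidefinite $S$. Its normalized coefficients are then the law of a sum of independent Bernoulli variables, whose variance is at most its mean. This inequality extends by continuity to all $H,K$ with $D>0$. ∎

The next lemma is proved in Appendix B.

**Lemma 3.4 (Conditioned minors).** *Let $X$ be the square of a minor of $A_\omega(Z)$ of order $k\ge1$, in orthonormal bases that depend only on $\omega$. Then*

$$
(\mathbb E_ZX^2)^{1/2}\le3k\,\mathbb E_ZX.
$$

*If $\|A_\omega(0)\|\le3N$, then also $\mathbb E_ZX\le CN^4k!$.*

The last ingredient provides transversality.

**Lemma 3.5 (Growth of the pairing).** *Let $(z,p)$ and $(z',p')$ lie in a monotone graph. Suppose that $\langle z,p\rangle>0$ and $z'+p'=\vartheta(z+p)$ with $\vartheta\ge1$. Then $\langle z',p'\rangle\ge\vartheta\langle z,p\rangle$.*

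*Proof.* Put $a=|z+p|$ and $r=|z-p|$, so that $4\langle z,p\rangle=a^2-r^2$ and $r<a$. Monotonicity gives $|(z'-p')-(z-p)|\le(\vartheta-1)a$. Hence

$$
4\langle z',p'\rangle\ge\vartheta^2a^2-\big(r+(\vartheta-1)a\big)^2=(a-r)\big((2\vartheta-1)a+r\big)\ge\vartheta(a^2-r^2).\qquad∎
$$

### 3.3. Proof of the comparison theorem

*Part (a).* In (3.3), let $\varphi$ be the indicator that $H$ or $K$ fails to exist, or that $D=0$. The right side vanishes. Thus, for almost every $\mu$, almost surely every zero in $\Omega$ satisfies the hypotheses of Lemma 3.3, which gives (a).

*Part (c).* By (3.3), under the measure $d\mu\otimes\mathbb P$ the conditional law of $A$ given $\omega$ is the law of $A_\omega(Z)$ weighted by $D/\mathbb E_ZD$. Since $\omega$ determines $\mu$, the same holds for almost every fixed $\mu$. For fixed $\mu$, the variables $\omega$ and $\Theta$ determine one another, and $A_\omega(Z)$ is the resampled matrix. Lemmas 3.3 and 3.4 and Minkowski's inequality give

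$$
(\mathbb E_ZD^2)^{1/2}\le3\min\{m,n\}\,\mathbb E_ZD .
$$

*Part (b).* For $c\in(0,\infty)^4$, define

$$
T_c(\omega)=(c_3y+c_4q,\ c_1p+c_2z).
$$

This is a Lipschitz bijection of $\mathbb R^{m+n}$, by Minty's theorem for the rescaled graphs. We have $(\tilde g,\tilde h)=T_c(\omega)$ for

$$
c=(\xi_1\mu/\upsilon,\ \xi_2t/\tau,\ \xi_3s/\upsilon,\ \xi_4/\tau). \tag{3.5}
$$

On $\mathcal G_N$ we have $|\chi|\le N$ and $1\le st\le N$, so $s,t\in[1/(2N),2N]$. Consequently $\log c$ lies in a fixed cube $Q\subset\mathbb R^4$ of side $O(N)$. Moreover,

$$
|g|,|h|\le3N,\qquad|(\tilde g,\tilde h)-(g,h)|\le C/N. \tag{3.6}
$$

Fix an interval $\mathcal J\subseteq[\frac12,1]$. Call $(\omega,Z,c)$ *admissible* if $\mu(\omega)\in\mathcal J$, $D>0$, the matrix $A_\omega(Z)$ and its solution $\omega$ meet the conditions of $\mathcal G_N$, and (3.5) holds for some allowed $\xi$. Given $A$, the vector $\log c$ has density $N^8$ on its support. Thus (3.3) gives

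$$
\int_{\mathcal J}\mathbb P\big(\mathcal G_N,\ (\tilde g,\tilde h)\in E\big)\,d\mu
=N^8\int_Q\int_\Omega W\,\mathbb E_Z[D\mathbf 1_{\rm adm}]\,\mathbf 1_E(T_c\omega)\,d\omega\,d\log c. \tag{3.7}
$$

We first bound the integrand. Fix $(\omega,c)$ for which some $Z$ is admissible, and put

$$
\zeta=\frac{\mu c_2c_3}{c_1c_4}.
$$

This number does not depend on $Z$. For every admissible $Z$ we have $|\log(\zeta/st)|\le2N^{-2}$, and hence $|\zeta-st|\le2$. By (3.4) and (3.6),

$$
W\le CN\,\tau^{-m}\upsilon^{-n}e^{\zeta}\,\gamma(T_c\omega). \tag{3.8}
$$

By Lemma 3.3 and Chebyshev's inequality, the indices with $|k-\operatorname{df}|\le2\sqrt{\operatorname{df}}$ carry at least three quarters of $D$. For admissible $Z$, these indices belong to

$$
\mathcal K=\{0\le k\le\min\{m,n\}:|k-\zeta|\le7\sqrt\zeta\}.
$$

For $k\in\mathcal K$, Stirling's bound and the inequality $k\log(k/\zeta)-k+\zeta\le(k-\zeta)^2/\zeta$ give $k!\le C\sqrt N\,\zeta^ke^{-\zeta}$. Admissibility also gives $\|A_\omega(0)\|\le3N$. Lemma 3.4 now yields

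$$
\mathbb E_Z[D\mathbf 1_{\rm adm}]\le\frac43\sum_{k\in\mathcal K}\mathbb E_ZD_k\le CN^{5}e^{-\zeta}\sum_k\mu^{n-k}\zeta^k\pi_k. \tag{3.9}
$$

The same sum appears in the Jacobian of $T_c$. Expanding both determinants below and retaining only the terms with $|I|=|J|$, we find

$$
\begin{aligned}
\operatorname{Jac}T_c&=\det\big(c_1(I-H)+c_2H\big)\,\det\big(c_3K+c_4(I-K)\big)\\
&\ge(c_1/\mu)^nc_4^m\sum_k\mu^{n-k}\zeta^k\pi_k\ \ge\ \upsilon^{-n}\tau^{-m}\sum_k\mu^{n-k}\zeta^k\pi_k .
\end{aligned}
$$

Combining this with (3.8) and (3.9) gives

$$
W\,\mathbb E_Z[D\mathbf 1_{\rm adm}]\le CN^6\,\gamma(T_c\omega)\,\operatorname{Jac}T_c(\omega). \tag{3.10}
$$

Change variables to $v=T_c\omega$. The right side of (3.7) is then at most

$$
CN^{14}\int_E\operatorname{vol}\{\log c\in Q:\ T_c^{-1}v\in\Omega,\ \mu(T_c^{-1}v)\in\mathcal J\}\,d\gamma(v).
$$

It remains to bound this volume for fixed $v$. By (3.1), $\mu>0$ means that exactly one of $\langle p,z\rangle$ and $\langle q,y\rangle$ is positive. Consider the part where $\langle p,z\rangle>0$. Dividing $(c_1,c_2)$ by $\vartheta\ge1$ leaves $(y,q)$ unchanged. By Lemma 3.5, applied to the graph of pairs $(c_2z,c_1p)$, it multiplies $\langle p,z\rangle$ by at least $\vartheta$.

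Thus $\log\mu$ is monotone, with slope of magnitude at least one, along the relevant part of each line in direction $(1,1,0,0)$. The condition $\mu\in\mathcal J$ confines $\log\vartheta$ to a set of measure at most $2|\mathcal J|$. The part where $\langle q,y\rangle>0$ is treated in the same way using $(c_3,c_4)$. The volume is therefore at most $CN^3|\mathcal J|$, and

$$
\int_{\mathcal J}\mathbb P\big(\mathcal G_N,\ (\tilde g,\tilde h)\in E\big)\,d\mu\le CN^{17}\,|\mathcal J|\,\gamma(E).
$$

Lebesgue differentiation gives (b) for almost every $\mu$, simultaneously for all $N$ and all finite unions $E$ of rational open boxes. The inequality extends to open sets by monotone convergence, and to Borel sets by outer regularity.

If $\ell$ is an indicator, the problem and its solutions do not depend on $\lambda$. There are then no exceptional values. ∎

### 3.4. Gaussian noise

In setting (B), absorb $\lambda$ into $\ell$. We may assume $(x_0)_n\ne0$, since otherwise $\mathcal G$ is empty. Let $\mathbf e_n$ be the last coordinate vector, and use

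$$
F(\omega;A,\mu)=(p+\mu\mathbf e_n-A^Ty,\ q+Az),\qquad \mu\in\mathbb R,\qquad \Omega=\{\omega:y\ne0\}.
$$

Because $f(x)+\mu x_n=f(x)$, the zeros for different $\mu$ represent the same solutions and differ only by a translation of $w_n$.

The linear part of $F$ is onto because $z_n\ne0$. The derivative $\partial_\omega F$ is the earlier one with $\mu=1$. In (3.2), the vector $\mu p$ becomes $p+\mu\mathbf e_n$. In (3.4), the factor $\mu/|\chi|$ becomes $\upsilon/|\hat z_n|$. Parts (a) and (c) follow as before for almost every $\mu$, and a single such $\mu$ suffices.

For (b), include in $\varphi$ the weight

$$
(N/\upsilon)\,\mathbf 1\{0\le\mu\le\upsilon/N\},
$$

whose integral in $\mu$ is one. Define $c$ and $\zeta$ as before, with the factor $\mu$ replaced by $1$. Then $T_c\omega$ differs from $(\tilde g,\tilde h)$ only in the omitted coordinate, and by at most $2/N$. This changes its Gaussian density by a bounded factor.

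The weight times $\upsilon/|\hat z_n|$ is at most $N^2$ on $\mathcal G_N$. Hence (3.10) holds for the weighted integrand with $N^7$ in place of $N^6$. Integrating over all of $Q$ bounds the probability by $CN^{8+7+4}\gamma(E)$. This completes the proof of Theorem 3.1. ∎

## 4. Gaussian behavior of the solutions

In this section $\lambda$ is any value for which Theorem 3.1 holds. From now on, $L=\sqrt{\log N}$.

**Corollary 4.1 (Concentration, transport, and marginals).**

*(a) For every $1$-Lipschitz function $\varphi$ and every $r\ge0$,*

$$
\mathbb P\big(\mathcal G_N,\ |\varphi(g,h)-\mathbb E\varphi(G)|>CL+r\big)\le e^{-r^2/2}.
$$

*For the next two statements, suppose that $\mathbb P(\mathcal G_N)\ge\frac12$ and condition on $\mathcal G_N$.*

*(b) There is a coupling with $\mathbb E|(g,h)-G|^2\le C\log N$.*

*(c) For pairwise disjoint sets of coordinates $S_1,\dots,S_j$,*

$$
\sum_{i=1}^j d_{\rm TV}\big(\operatorname{law}(\tilde g,\tilde h)_{S_i},\ \gamma\big)^2\le C\log N .
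$$

*Proof.* Part (a) follows from Gaussian concentration, Theorem 3.1(b), and (3.6). The conditional density of $(\tilde g,\tilde h)$ relative to $\gamma$ is at most $CN^{20}$, so its relative entropy is at most $C\log N$. Talagrand's inequality [22] bounds the squared Wasserstein distance to $\gamma$ by twice this entropy. With (3.6), this gives (b). Relative entropy with respect to a product measure is superadditive over disjoint marginals, so Pinsker's inequality gives (c). ∎

The vector $G$ in (b) has length about $\sqrt{m+n}$, while the error is only of order $\sqrt{\log N}$. Applying (c) to a random partition shows that a typical set of $k$ coordinates of $\tilde h$ is within $C\sqrt{k\log N/n}$ of independent normals in total variation. This allows $k=o(n/\log N)$ coordinates at once. Applying (a) to each coordinate gives

$$
|x_i+\theta(A^Ty)_i-(x_0)_i|\le C\varsigma L
$$

for all retained coordinates, except on a part of $\mathcal G_N$ of probability at most $1/N$.

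The next result concerns the primal solution itself. The scalars in it are the random ones from (2.3).

**Corollary 4.2 (Statistics of the primal solution).** *Let $\varphi$ be $1$-Lipschitz, and define*

$$
\bar\varphi(\varsigma,\theta)=\mathbb E\,\varphi\big(\operatorname{prox}_{\theta f}(x_0+\varsigma G)\big).
$$

*Then $\mathbb P\big(\mathcal G_N,\ |\varphi(x)-\bar\varphi(\varsigma,\theta)|>C\varsigma L\big)\le1/N$.*

*Proof.* Write $X(v;\varsigma,\theta)=\operatorname{prox}_{\theta f}(x_0+\varsigma v)-x_0$, which is $\varsigma$-Lipschitz in $v$. Round $\log\varsigma$ and $\log\theta$ to multiples of $N^{-2}$. On $\mathcal G_N$ there are $O(N^6)$ possible rounded pairs $(\varsigma',\theta')$. Corollary 4.1(a) and a union bound give the required concentration for all of them.

To control the rounding, put $X=X(v;\varsigma,\theta)$ and $p=(\varsigma v-X)/\theta\in\partial f(x_0+X)$. Nonexpansiveness gives

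$$
|X(v;\varsigma',\theta')-X|\le|\varsigma'v-X-\theta'p|\le CN^{-2}\big(\varsigma|v|+|X|\big).
$$

At the realized parameters, $|X|\le\tau+\varsigma|v-h|\le\varsigma(5N+|v|)$. The rounding error is therefore $O(\varsigma)$, both at $v=h$ and in expectation over $v=G$. ∎

## 5. Examples: gauge problems and recovery of primal solutions

We now take $x_0=0$, $f=\kappa$, and $\ell$ equal to the indicator of $\{r:\rho(r)\le\sigma\}$. Throughout this section, $m<n$, $\rho(b)>\sigma\ge0$, and the unit ball $U=\{x:\kappa(x)\le1\}$ lies between two Euclidean balls centered at the origin whose radii have ratio $R$. The closed gauge $\rho$ is arbitrary. Define

$$
\mathcal F_p=\{u:\rho(b-u)\le\sigma\},\qquad\mathcal F_d=\{y:\langle u,y\rangle\ge1\text{ for all }u\in\mathcal F_p\}.
$$

The second set is the feasible set of (G$_d$), with the convention of [3] when $\sigma=0$.

Let $(x^*,y)$ be a solution of (P) and put $\nu=\kappa(x^*)$. The optimality conditions show that $y^*=y/\nu$ lies in $\mathcal F_d$ and has objective value $1/\nu$. Thus $y^*$ solves (G$_d$), and

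$$
\langle y^*,Ax^*\rangle=1,\qquad\chi=\frac1{|x^*||y^*|}>0 .
$$

The quantities $g,h,s,t$ are unchanged if $\kappa$ or $(b,\sigma)$ is rescaled. We normalize so that the two radii are $1$ and $R$, and $\operatorname{dist}(0,\mathcal F_p)=1$.

**Lemma 5.1 (Nondegeneracy of the gauge pair).** $\mathbb P(\mathcal G_N)\ge1-5R\sqrt n/N$.

*Proof.* We may assume $R\le N$. Since $\mathbb E\|A\|\le2\sqrt n$, we have $\mathbb P(\|A\|>N)\le2\sqrt n/N$. The smallest singular value of an $m\times m$ standard Gaussian matrix is below $r$ with probability at most $2.35\sqrt m\,r$ [20]. Hence, with the stated probability, all $m$ singular values of $A$ lie in $[R/N,N]$.

On this event a solution exists, because $A$ is onto and $\kappa$ is finite and coercive. We have $|Ax^*|\ge1$ and $\nu\le N/R$, so $1/N\le\tau\le R\nu\le N$. The equality $\kappa^\circ(A^Ty)=1$ gives $1/R\le|A^Ty|\le1$, so $1/(RN)\le\upsilon\le N/R$. Finally, $\chi=\nu/(\tau\upsilon)\ge1/N$. ∎

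A prescribed failure probability $\delta$ therefore costs only $\log N=O(\log(nR/\delta))$ in the results below.

### 5.1. The size of the recovery problem

The dual solution exposes the face

$$
\mathcal E=\{x:\kappa(x)\le\nu,\ \langle A^Ty^*,x\rangle=1\}.
$$

Let $T=\operatorname{span}(\mathcal E-x^*)$. All points of $\mathcal E$ share the subgradient $A^Ty$, so the matrix $H$ of Section 3 is the identity on $T$. Thus $D_k=0$ for $k<\dim T$, and Lemma 3.3 gives

$$
\dim T\le\operatorname{df}. \tag{5.1}
$$

If $\kappa$ is polyhedral, $H$ is the projector onto the span of $\mathcal E$, and $\operatorname{df}=\dim T+1$. For the $1$-norm this is the number of entries of $A^Ty^*$ of maximal modulus, which is the size of the least-squares problem in [3, Section 6.1].

For a closed convex set $S$ and a positive $r\ge\operatorname{dist}(0,S)$, define the normalized local width

$$
w(S,r)=\frac1r\,\mathbb E\max\{\langle G,v\rangle:v\in S,\ |v|\le r\}.
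$$

**Theorem 5.2 (Product formula).** *Put $w_p=w(U,|x^*|/\nu)$ and $w_d=w(\mathcal F_d,|y^*|)$. With probability at least $1-6R\sqrt n/N$,*

$$
\operatorname{df}=w_pw_d+O(L\sqrt n+L^2),\qquad\frac1{|x^*||y^*|}=w_p-w_d+O(L).
$$

*Proof.* The vector $A^T\hat y$ is normal to $U$ at $x^*/\nu$. By (2.2), this point maximizes $\langle h,\cdot\rangle$ over the points of $U$ of norm at most $|x^*|/\nu$. The maximum divided by that radius is $\langle h,\hat z\rangle=s$. Likewise, $-A\hat z$ is normal to $\mathcal F_d$ at $y^*$, and the corresponding normalized maximum of $\langle g,\cdot\rangle$ is $t$.

For a fixed radius, each normalized maximum is $1$-Lipschitz in $(g,h)$. On the event in the proof of Lemma 5.1, both radii lie in $[N^{-3},N^3]$. Round each radius $r$ up to a power $r'$ of $1+N^{-2}$, and apply Corollary 4.1(a) with a union bound.

The rounding costs $O(1)$. Indeed, a point of $S$ of norm at most $r'$ enters the ball of radius $r$ after moving at most $(r'^2-r^2)^{1/2}\le2r/N$ toward $\Pi_S(0)$, and $|g|,|h|\le3N$.

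We conclude that $s=w_p+O(L)$ and $t=w_d+O(L)$. Now use (2.1) and $0\le w_p,w_d\le\sqrt n$. ∎

### 5.2. The conditioning of the recovery problem

The subspace $T$ is selected by $A$, possibly from a continuum of candidates. Even for the $1$-norm, the usual union bound over supports of size $k$ needs $k\log(n/k)\lesssim m$. No such condition is needed for the face that the dual selects.

**Theorem 5.3 (Conditioning on the exposed face).** *Let $0<\eta<1$ and $m\ge C\eta^{-3}\log N$. With probability at least $1-6R\sqrt n/N$, the inequality $\operatorname{df}\le(1-\eta)m$ implies*

$$
\tfrac14\eta^{3/2}\sqrt m\,|v|\le|Av|\le3\sqrt m\,|v|\qquad\text{for all }v\in T .
$$

*Proof.* By Corollary 4.1(a), we may assume $|g|=\sqrt m+O(L)$. Define $\varrho\ge0$ by

$$
\varrho^2(m-1)=|P_yA\hat z|^2=|g|^2-t^2 .
$$

Since $\chi>0$, we have $t^2\le st=\operatorname{df}+1$. If $\operatorname{df}\le(1-\eta)m$, this and (5.1) give

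$$
\eta/2\le\varrho^2\le1+O(L/\sqrt m),\qquad\dim T\le(1-\eta)m. \tag{5.2}
$$

Both $\varrho$ and $T$ are determined by $\Theta$. Fix $\Theta$ satisfying (5.2). Because $T\perp A^Ty$, the resampled matrix acts on $v\in T$ by

$$
A'v=\langle\hat z,v\rangle P_yA\hat z+P_yZP_zv .
$$

Let $\Gamma$ be an $(m-1)\times n$ standard Gaussian matrix, and let $S=\varrho\hat z\hat z^T+P_z$. By rotation invariance in $y^\perp$, the singular values of $A'|_T$ have the same law as those of the restriction to $T$ of

$$
\varrho\sqrt{m-1}\,\frac{\Gamma\hat z}{|\Gamma\hat z|}\,\hat z^T+\Gamma P_z .
$$

This matrix differs from $\Gamma S$ by $\varrho\,\big||\Gamma\hat z|-\sqrt{m-1}\big|$ in norm.

On the fixed subspace $ST$, the singular values of $\Gamma$ lie within $\sqrt{\dim T}+r$ of $\sqrt{m-1}$, except with probability $2e^{-r^2/2}$ [11]. Outside a conditional event of probability $N^{-10}$, the singular values of $A'|_T$ therefore lie between

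$$
\sqrt{\eta/2}\cdot\frac{\eta\sqrt m}{2}-CL\qquad\text{and}\qquad2\sqrt m+CL .
$$

The assumption on $m$ gives the asserted bounds for $A'$. Theorem 3.1(c) transfers them to $A$. ∎

When $\rho$ is the Euclidean norm, the dual solution supplies $Ax^*=b-\sigma y^*/|y^*|$. Under the conditions of Theorem 5.3, $x^*$ is then the solution of a least-squares problem on the affine hull of $\mathcal E$, with condition number at most $12\eta^{-3/2}$.

### 5.3. Equality constraints

For equality constraints, the random scalars in (2.3) can be replaced by one deterministic number. The function $a\mapsto\mathbb E\langle G,\Pi_{aU}G\rangle$ is continuous, with limits $0$ and $n$. Choose $a_*>0$, and define $\eta_*$, by

$$
\mathbb E\langle G,\Pi_{a_*U}G\rangle=m,\qquad\eta_*=1-\frac1m\,\mathbb E|\Pi_{a_*U}G|^2 .
$$

We have $\eta_*>0$, because $U$ is bounded and contains the origin in its interior.

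**Theorem 5.4 (Minimum-gauge solutions).** *Suppose that $\mathcal F_p=\{b\}$. With probability at least $1-6R\sqrt n/N$,*

$$
\left|\frac{x^*}{|x^*|}-\frac{\Pi_{a_*U}h}{|\Pi_{a_*U}h|}\right|\le\frac{C}{\eta_*}\sqrt{\frac{\log N}{m}} .
$$

*Proof.* We may assume that $L/(\eta_*\sqrt m)$ is below a small absolute constant, since the claim is otherwise trivial. Put

$$
v_a=\Pi_{aU}h,\qquad\phi(a)=\langle h,v_a\rangle,\qquad M(a)=\phi(a)-\tfrac12|v_a|^2,\qquad\beta(a)=\phi(a)-|v_a|^2 .
$$

Here $\operatorname{df}=m$. For $a_0=t\kappa(\hat z)$, formula (2.2) gives $v_{a_0}=t\hat z$, and so $\phi(a_0)=st=m+1$.

For fixed $a$, both $|v_a|$ and $\sqrt{\phi(a)}$ are $1$-Lipschitz functions of $h$. For the second, note that $|\nabla_h\phi|\le2|v_a|\le2\sqrt\phi$. Corollary 4.1(a) thus gives, with the required probability,

$$
\Delta:=|\phi(a_*)-\phi(a_0)|=O(L\sqrt m),\qquad\beta(a_*)=\eta_*m+O(L\sqrt m).
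$$

Let $a_1\le a_2$ be the numbers $a_0,a_*$ in increasing order. Since $M(a)$ is the maximum of $\langle h,v\rangle-\frac12|v|^2$ over $aU$, it is nondecreasing. So is $|v_a|$, because $|\Pi_U(rh)|/r$ is nonincreasing in $r$ when $0\in U$ [15]. The identities $\phi=M+\frac12|v_a|^2$ and $\beta=M-\frac12|v_a|^2$ now show that

$$
M(a_2)-M(a_1)\le\Delta,\qquad|\beta(a_2)-\beta(a_1)|\le\Delta .
$$

In particular, $\beta(a_2)\ge\eta_*m/2$. Concavity of the maximized function, and normality of $h-v_{a_2}$ to $a_2U$, give

$$
M(a_2)-M(a_1)\ge\langle h-v_{a_2},\,v_{a_2}-v_{a_1}\rangle\ge(1-a_1/a_2)\,\beta(a_2).
$$

Hence $\vartheta:=a_*/a_0=1+O\big(L/(\eta_*\sqrt m)\big)$.

Finally, $\vartheta v_{a_0}=\Pi_{a_*U}\big(h+(\vartheta-1)v_{a_0}\big)$. Nonexpansiveness gives $|v_{a_*}-\vartheta v_{a_0}|\le|\vartheta-1|\,|v_{a_0}|$, and normalizing completes the proof. ∎

Corollary 4.1(b) couples $h$, conditionally on $\mathcal G_N$, to an exact Gaussian vector. Together the two results describe the direction of the minimum-gauge solution for every gauge covered by this section.

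## 6. Discussion

The optimality conditions couple the primal and dual variables through all $mn$ entries of the matrix. Theorem 3.1 shows that for Gaussian data, on the event $\mathcal G_N$, this coupling leaves only $O(\log N)$ units of relative entropy in the randomized corrected pair. The correction uses two quantities familiar from gauge duality: the pairing $\langle y,Az\rangle$, and the sensitivity of the fit to the data.

The theorem has limits. The exponent $20$ is not optimized, and a polynomial factor does not transfer events of constant probability. The scalars in (2.3) remain random in general. We have identified $s$ and $t$ in terms of the solution's norms in Theorem 5.2, and eliminated the random scalars only for equality constraints. The noiseless problem $Ax=Ax_0$ is not covered, since it has $\chi=0$ and no noise column. Finally, the proof uses exact Gaussian conditioning. Whether a comparable entropy bound holds for other matrices with independent entries remains open.

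## Appendix A. Proof of Lemma 3.2

Partition $\Omega$ into countably many Borel sets, each contained in an open set on which a fixed $d\times d$ submatrix $B_1$ of $B$ is invertible. It suffices to treat one such set. Split $a=(a_1,a_2)$ and $B=[B_1\ B_2]$ accordingly.

For fixed $a_2$, the equation $F=0$ reads

$$
a_1=-B_1(\omega)^{-1}\big(r(\omega)+B_2(\omega)a_2\big).
$$

The right side is locally Lipschitz in $\omega$. Differentiating $F=0$ shows that its Jacobian is $|\det\partial_\omega F|/|\det B_1|$ almost everywhere. Apply the area formula [12, Section 3.3] to this map and integrate over $a_2$. On the affine space $\{a:F=0\}$, the measure $da_2/|\det B_1|$ equals $\sigma_\omega$, which gives the formula. ∎

## Appendix B. Proof of Lemma 3.4

Rotating within the row space and the column space of the minor does not change $X$. We may thus assume that all row basis vectors after the first are orthogonal to $y$, and all column basis vectors after the first are orthogonal to $z$. By (3.2), the submatrix then has the form

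$$
\begin{bmatrix}\alpha&a^T\\ c&\Gamma\end{bmatrix}.
$$

The four blocks are Gaussian and independent, because $P_y$ and $P_z$ preserve the orthogonality of the chosen basis vectors. The block $\Gamma$ is standard Gaussian of order $k-1$, and every entry of the other blocks has variance at most one.

Every Gaussian vector $v$, centered or not, satisfies $\mathbb E|v|^4\le3(\mathbb E|v|^2)^2$. This settles the case $k=1$.

Let $k\ge2$. Condition on $(\alpha,a,c)$, and rotate so that $a$ and $c$ point along the first coordinate axes. Write the cofactor vector of the first row of $\Gamma$ as $\mathsf V\mathsf n$, with $|\mathsf n|=1$. Up to sign, $\mathsf n$ is uniform on the sphere and independent of $\mathsf V$. The variable $\mathsf V^2$ is a product of independent chi-square variables with $2,\dots,k-1$ degrees of freedom. Expanding the determinant shows that $X$ has the conditional law of

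$$
\mathsf V^2\big(\alpha G_1-|a||c|\,\mathsf n_1\big)^2,
$$

where $G_1$ is an independent standard normal variable. We have

$$
\mathbb E\mathsf V^2=(k-1)!,\qquad\frac{\mathbb E\mathsf V^4}{(\mathbb E\mathsf V^2)^2}=\frac{k(k+1)}6,\qquad\mathbb E\mathsf n_1^2=\frac1{k-1},\qquad\mathbb E\mathsf n_1^4\le3(\mathbb E\mathsf n_1^2)^2 .
$$

It follows that

$$
Y:=\mathbb E[X\mid\alpha,a,c]=(k-1)!\left(\alpha^2+\frac{|a|^2|c|^2}{k-1}\right),\qquad\mathbb E[X^2\mid\alpha,a,c]\le\frac{k(k+1)}2\,Y^2 .
$$

Independence, the fourth-moment bound, and Minkowski's inequality give $(\mathbb EY^2)^{1/2}\le3\,\mathbb EY$. Hence $(\mathbb EX^2)^{1/2}\le3k\,\mathbb EX$.

If $\|A_\omega(0)\|\le3N$, then each of $\mathbb E\alpha^2$, $\mathbb E|a|^2$, and $\mathbb E|c|^2$ is at most $10N^2$. Therefore $\mathbb EX=\mathbb EY\le CN^4k!$. ∎
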